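# Fair Near Neighbor Search: Conditional Lower Bounds for Every Constant Approximation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling uniformly from the points within distance $r$ of a query can be slow. Sampling from an approximate neighborhood, which may reach distance $cr$, is about as fast as locality-sensitive hashing (LSH). Aumüller, Pagh and Silvestri observed that the fast variant can give very different probabilities to two points at the same distance. We study the cost of removing only this defect. A *distance-fair* sampler must treat equidistant points alike, but may weight the distances up to $cr$ as it pleases.

Assuming the randomized Strong Exponential Time Hypothesis (SETH), we determine this cost exactly for ternary vectors under a weighted maximum distance, a space with a perfect LSH for approximation 2. Let $c$ be constant and $k=\lfloor\log_2c\rfloor$. Construction time $n^{1+\sigma}$ and query time $n^\rho$ are achievable if and only if $2^k\rho+(2^k-1)\sigma\ge1$. If repeated queries must be answered independently, the condition becomes $\rho+k\max\{\rho,\sigma\}\ge1$. Under the same hypothesis, the query exponent in $\ell_\infty$ is at least $1/\lfloor(c+1)/2\rfloor$ for any polynomial construction time, even if each query is handed a near neighbor.

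For Hamming and Euclidean space we obtain an exponent of $c^{-O(1)}$ under a stronger, nonstandard assumption: that gap inner product search resists amortization, even with advice.

## 1 Introduction

A near neighbor data structure that has several valid answers must choose among them, and its choice may favor some points over others. Let $S$ be a set of $n$ points in a metric space $(\mathcal X,\mathcal D)$. Write $B_S(q,r)$ for the points of $S$ within distance $r$ of $q$, and $b_S(q,r)$ for their number. Aumüller, Pagh and Silvestri [5] showed how to sample uniformly from $B_S(q,r)$ using an LSH family of quality $\rho_{\rm LSH}$ as a black box. Their query time is

$$\tilde O\left(n^{\rho_{\rm LSH}}+\frac{b_S(q,cr)}{b_S(q,r)+1}\right),$$

whether or not the answers to different queries must be independent.

The second term can be linear in $n$. Har-Peled and Mahabadi [8] avoid it by sampling from some set between $B_S(q,r)$ and $B_S(q,cr)$. However, an example in [5] shows that this can make one point $\Omega(n)$ times more likely than another at the same distance. Can a sampler avoid both the ratio and the bias?

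To give a strong negative answer, we ask for as little fairness as possible. A distribution $\pi$ on $S\cup\{\perp\}$ is *$\gamma$-fair for $q$* if

1. $\pi(B_S(q,cr))\ge1/2$, and
2. $\pi(p)\le\gamma\,\pi(p')$ for all $p,p'\in B_S(q,cr)$ with $\mathcal D(p,q)=\mathcal D(p',q)$.

Throughout, $c\ge1$ is a constant and $\gamma=n^{o(1)}$.

**Definition 1.** A randomized data structure solves *distance-fair sampling* ($c$-DFS) if, for every $S$ and every $q$ with $B_S(q,r)\ne\emptyset$, its answer is within total variation distance $o(1)$ of a distribution that is $\gamma$-fair for $q$. Probabilities are over both the construction and the query.

Such a data structure may give the same answer each time $q$ is asked. As in [5], we therefore also consider an independent version.

**Definition 2.** A randomized data structure solves *distance-fair independent sampling* ($c$-DFIS) if, for every such $S$ and $q$, its answers to $n$ repetitions of $q$ are within total variation distance $o(1)$ of the following process: choose a $\gamma$-fair distribution for $q$, possibly at random, and draw from it $n$ times independently.

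### 1.1 Results

Our lower bounds hold for all randomized word-RAM data structures. Factors polynomial in the dimension are suppressed.

- Section 3 allows any polynomial construction time. Under SETH, $c$-DFS in $\ell_\infty$ has query exponent at least $1/\lfloor(c+1)/2\rfloor$, even if every query comes with an $r$-near neighbor. Given such a neighbor, this exponent is attainable in every metric.
- Section 4 contains the main result. Under SETH, it gives the exact trade-offs between construction and query time for ternary vectors under a weighted maximum distance. The table shows the balanced case for $c\ge2$, with construction time $n^{1+\rho}$, query time $n^\rho$ and $k=\lfloor\log_2c\rfloor$.

| Guarantee | Optimal $\rho$ |
|---|---|
| Approximate neighborhood, independent answers | $0$ |
| Distance-fair | $1/(2^{k+1}-1)$ |
| Distance-fair, independent answers | $1/(k+1)$ |

- Section 5 treats Hamming and Euclidean space. A sampler with exponent $c^{-\kappa}$, for a large enough $\kappa$, would solve batches of gap inner product instances at nearly-linear amortized cost. The resulting algorithm uses advice and works for infinitely many input sizes.

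Thus, under SETH, no black-box use of LSH achieves distance-fairness at the cost of LSH, for any constant $c$. Moreover, independence, which costs only logarithmic factors in [5], changes the optimal exponent from $\Theta(1/c)$ to $\Theta(1/\log c)$.

### 1.2 Previous work

**Fair near neighbors.** Independent range sampling was introduced by Hu, Qiao and Tao [9], and the high-dimensional results of [5, 8] are developed further in [4]. The closest work to ours is by Andoni, Haris, Kelman and Onak [2, Theorem 6.3]. They remove the ratio by letting the data structure choose among concentric balls, and obtain the exponent $\min_k\max\{\rho_{\rm LSH}(c^{1/k}),1/k\}$. In the space of Section 4 this gives $1/\lfloor\log_2c\rfloor$. Our result shows that, for independent sampling under SETH, their black-box exponent is optimal up to a factor $1+o(1)$ as $c$ grows. Our upper bounds use the same pigeonhole argument over radii.

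**Lower bounds.** Afshani and Phillips [1] give a conditional lower bound for exact weighted range sampling, in an algebraic model with worst-case query time. Tight trade-offs for approximate search are known in a model of hashing [3]. For unrestricted algorithms, Indyk [10] reduced subset queries to $\ell_\infty$ search with $c<3$. Rubinstein [13] proved SETH-hardness in Hamming and Euclidean space for $c$ close to 1. These reductions make *finding* a near neighbor hard, whereas finding one is easy in all our instances. We know of no earlier lower bound for fair sampling by unrestricted algorithms that covers every constant $c$.

**Techniques.** Our one-scale gadget is essentially Indyk's, and splitting an instance into blocks is standard [14]. Our trees resemble the metric compositions of Bartal et al. [6]. The advice argument in Section 5 adapts Ko's proof that P-selective sets have small circuits [11].

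The difficulty specific to fair sampling is that the sampler chooses the scale, and may choose differently for each query. We handle this by running a separate computation at every scale, so that each choice advances one of them.

### 1.3 Discussion of the assumptions

Our definitions are meant as necessary conditions for fairness. They cover uniform sampling from any ball of radius between $r$ and $cr$. They also cover any rule under which closer points are at least as likely as farther ones, such as the weighted sampling suggested in [5]. Our upper bounds give a stronger guarantee: the answer is exactly uniform in such a ball.

The lower bounds concern construction time and do not bound space alone. We do not obtain the Hamming and Euclidean result from SETH, and we do not claim that it is tight.

## 2 Preliminaries

### 2.1 Model and hypothesis

Running times are expectations, and $t$ repetitions of a query may cost $t$ times the query bound. In the reductions, $\tilde O$ hides polylogarithmic factors. A query may modify the data structure. We undo these changes after each run of repetitions, at constant overhead, so that one copy can serve many different queries.

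The *orthogonal vectors* problem (OV) asks whether two lists $A,B$ of $N$ vectors from $\{0,1\}^{d_0}$ contain a pair $a\in A$, $b\in B$ with $\langle a,b\rangle=0$. SETH always refers to randomized algorithms, and we use only the following consequence.

**Fact 1** (Williams [15]). *Under SETH, there is no $\delta>0$ such that, for every constant $C$, OV with $d_0=C\log N$ has a bounded-error algorithm running in time $O(N^{2-\delta})$.*

Each reduction from OV takes $N=M^y$, for a large integer $M$ and an integer constant $y$ independent of $C$. Repeating vectors brings $N$ into this form at a constant-factor cost. The reduction then solves OV in expected time $\tilde O(N^2/M)$. After truncation by Markov's inequality, this contradicts Fact 1.

### 2.2 Testing with a fair sampler

Fix $S$, a query $q$ with $B_S(q,r)\ne\emptyset$, and a set $Y\subseteq S$ of *witnesses*, which we can recognize when we see them. A *shell* is the set of all points of $B_S(q,cr)$ at one particular distance from $q$.

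Partition the shells into classes $J_0,\dots,J_k$, where $K=k+1$ is constant, and fix integers $1\le t_j\le n$. Under Definition 1 we require $t_j=1$. Class $j$ is *loaded* if each of its shells $Z$ satisfies

$$\gamma\,|Z\setminus Y|\le t_j\,|Z\cap Y|.$$

The test has two phases. Each uses its own $\lceil\log^2n\rceil$ independently built copies of the sampler.

1. Ask $q$ once in each copy. Let $j(q)$ be a class that receives the most answers.
2. Ask $q$ exactly $t_{j(q)}$ times in each copy, and look for a witness among the answers.

**Lemma 1.** *The probability that class $j(q)$ is loaded and no witness is found is $n^{-\omega(1)}$.*

*Proof.* Let $\pi$ be the possibly random fair distribution from the definition. Write $\pi(J_j)$ for its mass on the shells of class $j$. Some class has $\mathrm E[\pi(J_j)]\ge1/(2K)$. By Hoeffding's inequality, with probability $1-n^{-\omega(1)}$ all first-phase frequencies are within $1/(8K)$ of these expectations. In that case $j=j(q)$ satisfies $\mathrm E[\pi(J_j)]\ge1/(4K)$.

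Suppose this class is loaded. Each of its nonempty shells $Z$ then contains a witness, and fairness gives

$$\pi(Z\setminus Y)\le\gamma\,|Z\setminus Y|\cdot\frac{\pi(Z\cap Y)}{|Z\cap Y|}\le t_j\,\pi(Z\cap Y).$$

Hence $\pi(Y)\ge\pi(J_j)/(2t_j)$. So $t_j$ independent draws hit $Y$ with probability at least $1-e^{-\pi(J_j)/2}\ge\pi(J_j)/3$. Each second-phase copy therefore finds a witness with probability at least $1/(12K)-o(1)$, and the copies are independent. ∎

By a union bound, the same copies can serve polynomially many queries. The second phase may be restricted to a subset of queries chosen after the first phase.

## 3 Sampling with polynomial construction time

We begin with a setting in which a single instance can be placed at every scale. In this section $k=\lfloor(c-1)/2\rfloor$, so that $K=\lfloor(c+1)/2\rfloor$.

**Construction.** We work in $\ell_\infty$ with $r=1$. Let $B'$ be a block of $\beta$ nonzero binary vectors. The set $S$ contains the origin and, for each $b\in B'$ and $0\le j\le k$, exactly $M(M\beta)^j$ copies of $(2j+2)b$. We make the copies distinct by appending tags from $\{0,1\}^{O(\log n)}$. Thus $n=\Theta((M\beta)^K)$.

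**Query.** For a binary vector $a$, let $q_i=1-2a_i$, with an all-zero tag. The origin is at distance 1 from $q$. The point $(2j+2)b$ is at distance $2j+1$ if $\langle a,b\rangle=0$, and at distance $2j+3$ otherwise.

**Theorem 1.** *Suppose that each query $q$ is accompanied by a point of $B_S(q,r)$.*

*(a) In every metric space, $c$-DFIS can be solved with $O(n^2)$ distance computations for the construction and an expected $O(n^{1/K})$ per query.*

*(b) Under SETH, $c$-DFS in $\ell_\infty^d$ cannot be solved with polynomial construction time and query time $n^\rho\,\mathrm{poly}(d)$ for any $\rho<1/K$.*

*Proof.* (a) For each $p\in S$, the $K$ ratios $b_S(p,(2j+2)r)/b_S(p,2jr)$ with $0\le j\le k$ have product at most $n$. Choose a $j$ whose ratio is at most $n^{1/K}$, and store $B_S(p,(2j+2)r)$. If $\mathcal D(p,q)\le r$, then

$$B_S(p,2jr)\subseteq B_S(q,(2j+1)r)\subseteq B_S(p,(2j+2)r).$$

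Rejection sampling from the stored list gives a uniform point of the middle ball, whose radius is at most $cr$. The expected number of trials is at most $n^{1/K}$.

(b) Choose an integer $u\ge1$ with $(u+1)K\rho\le u-1$, and let $\beta=M^u$. A query then costs $\tilde O(\beta/M)$. Choose $N=M^y$ with $y\ge u$ large enough that a construction costs $\tilde O(N)$.

We may assume that $B$ has no zero vector. Split $B$ into blocks of size $\beta$, and test every $a\in A$ against every block. The witnesses are the points that come from vectors orthogonal to $a$. Class $j$ is the shell at distance $2j+1$, and $t_j=1$.

For $j=0$, the only non-witness in this shell is the origin. For $j\ge1$ there are at most $\beta\cdot M(M\beta)^{j-1}=(M\beta)^j$ non-witnesses. If the block contains a vector orthogonal to $a$, the shell also has at least $M(M\beta)^j$ witnesses. Since $\gamma\le M$ for large $M$, every class is then loaded, and by Lemma 1 we find an orthogonal pair with high probability.

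The total time is $(N/\beta)\cdot\tilde O(N+N\beta/M)=\tilde O(N^2/M)$. ∎

## 4 Exact trade-offs in a space with a perfect LSH

Let $\mathcal T$ be the set $\{-1,0,1\}^d$ with the distance

$$\mathcal D(x,y)=\max_i w_i|x_i-y_i|,$$

where the positive weights $w_i$ are part of the input. Let $h_s(x)$ be the restriction of $x$ to the coordinates of weight greater than $s$.

If $\mathcal D(x,y)\le s$, then $h_s(x)=h_s(y)$. If $h_s(x)=h_s(y)$, then $\mathcal D(x,y)\le2s$. So $h_s$ is an LSH for approximation 2 with collision probabilities 1 and 0. In particular, a uniform point of the query's bucket under $h_r$ is a sample from an approximate neighborhood.

In this section $k=\lfloor\log_2c\rfloor$, and $\rho,\sigma\ge0$ are constants. The two conditions are

$$2^k\rho+(2^k-1)\sigma\ge1,\tag{1}$$

$$\rho+k\max\{\rho,\sigma\}\ge1.\tag{2}$$

### 4.1 Description of the data structures

Let $P_j(q)$ be the set of points of $S$ that agree with $q$ under $h_{2^jr}$. Then $B_S(q,r)\subseteq P_0(q)$, and for $j\ge1$,

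$$P_{j-1}(q)\subseteq B_S(q,2^jr)\subseteq P_j(q).\tag{3}$$

A coordinate of weight at most $2^{j-1}r$ contributes at most $2^jr$ to any distance. Hence a nonempty bucket $P_{j-1}(q)$ determines both of the other sets in (3).

**Construction.** Store the buckets of levels $0,\dots,k$ in tries. Set $T_0=n^\rho$. For $j\ge1$, set $T_j=n^\sigma T_{j-1}^2$ for DFS and $T_j=n^{\max\{\rho,\sigma\}}T_{j-1}$ for DFIS.

Call a level-$(j-1)$ bucket *active* if it has more than $T_{j-1}$ points and the level-$j$ bucket containing it has at most $T_j$. Process each active bucket as follows.

- For DFS, store one uniform point of the ball in (3), found by rejection sampling from the larger bucket.
- For DFIS with $\sigma>\rho$, store the whole ball, found by scanning the larger bucket.
- For DFIS with $\sigma\le\rho$, store nothing more.

**Query.** Find the least $j$ with $|P_j(q)|\le T_j$. If $j=0$, scan the bucket and return a uniform $r$-near point. Otherwise $P_{j-1}(q)$ is active. In the three cases above, respectively, return the stored point, draw from the stored ball, or run rejection sampling on $P_j(q)$.

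**Theorem 2.** *In $\mathcal T$, construction time $n^{1+\sigma}\mathrm{poly}(d)$ and query time $n^\rho\,\mathrm{poly}(d)$ suffice for $c$-DFS if (1) holds, and for $c$-DFIS if (2) holds.*

*Proof.* The relevant condition says exactly that $T_k\ge n$, so the query finds some $j\le k$. Its answer is uniform in $B_S(q,2^jr)$. For DFIS, each answer uses fresh randomness.

There are at most $n/T_{j-1}$ active buckets at level $j-1$. By (3), rejection sampling takes at most $T_j/T_{j-1}$ trials in expectation. For DFS, the construction therefore makes at most $nT_j/T_{j-1}^2=n^{1+\sigma}$ expected trials per level. For DFIS with $\sigma>\rho$, it scans at most $nT_j/T_{j-1}=n^{1+\sigma}$ points per level. In the remaining case a query makes at most $n^\rho$ expected trials. A query with $j=0$ scans at most $n^\rho$ points. ∎

### 4.2 A matching lower bound

The idea is to keep $K=k+1$ copies of one OV instance, one for each distance $2^j$. Each round packs unfinished work from all copies into a single point set. Whichever distances the sampler prefers, some copy makes progress, and we stop when the first copy is finished.

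**Parameters.** Suppose that a sampler has exponents violating (1) or (2), respectively. For an integer constant $z_0$ fixed below, put

$$u=\lceil\rho z_0\rceil+2,\qquad h=\lceil\sigma'z_0\rceil+2,\qquad H=M^h.$$

Starting from $N_{-1}=1$ and $N_0=M^u$, define

$$m_j=H\mu_j,\qquad N_j=m_jN_{j-1}\ \ (j\ge1),\qquad\beta_j=N_j/\mu_j,$$

where the remaining quantities are as follows.

| | $\sigma'$ | copies $\mu_j$ | repetitions $t_j$ | $z=\log_MN_k$ |
|---|---|---|---|---|
| DFS | $\sigma$ | $MN_{j-1}$ | $1$ | $2^ku+(2^k-1)(h+1)$ |
| DFIS | $\max\{\rho,\sigma\}$ | $1$ | $MN_{j-1}$ | $u+kh$ |

In both cases $\mu_jt_j=MN_{j-1}$ and $t_j\le N_k$. Also, $\beta_j$ is a power of $M$ with $M\le\beta_j\le N_k$.

Let $\theta<1$ be the left side of the violated condition. Then $z\le\theta z_0+O_k(1)$, so we can fix $z_0$ with $z\le z_0$. Our point sets will have $KN_k\le n\le(K+1)N_k$, and therefore

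$$n^\rho=O(N_0/M^2),\qquad n^{\sigma'}=O(H/M^2).\tag{4}$$

The OV instance has size $N=MHN_k$.

**Tasks.** For each $j$, split $B$ into blocks of size $\beta_j$. *Pool* $j$ has one *task* for each pair consisting of a vector $a\in A$ and a block. A task covers $\beta_j$ vector pairs, and initially all tasks are open. A *bundle* of pool $j$ is a set of $m_j$ open tasks with the same block.

**Construction.** Take a tree whose root has level $k$ and in which every level-$j$ node has $m_j$ children. The leaves have level $-1$. An edge has the level of its upper endpoint. There are $N_k/N_j$ nodes at level $j\ge0$.

Assign disjoint bundles of pool $j$ to the level-$j$ nodes. Each node thus receives a block, and each edge to a child receives a vector $a$. The tasks at level $j$ cover

$$(N_k/N_j)\,m_j\beta_j=HN_k\tag{5}$$

vector pairs.

Set $r=1$ and choose a sufficiently large $\ell=O(\log N)$. There are coordinate groups $0,\dots,k$, where group $j$ has $d_0+\ell$ coordinates of weight $2^j$. There are also $\ell$ tag coordinates of weight 1. An edge with vector $a$ has the label $(a,s)$, where $s\in\{-1,1\}^\ell$ is different for each edge leaving the same node.

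For each vector $b$ in the block of a level-$j$ node $v$, store at $v$ exactly $\mu_j$ copies of the following point:

- the groups above $j$ hold the labels on the path from the root to $v$;
- group $j$ holds $(-b,0^\ell)$;
- the groups below $j$ are zero.

Each level-0 node also stores one *default point*, formed in the same way with $b=0$. All data points receive distinct tags in $\{0,1\}^\ell$.

**Query.** Each leaf defines a query $q$. Its group $j$ holds the label of the level-$j$ edge on the leaf's path, and its tag is zero. Let $a_j$ be the vector on that edge, and let $v_j$ be the level-$j$ ancestor of the leaf. A *witness* for $q$ is a non-default point stored at some $v_j$ whose vector is orthogonal to $a_j$. Class $j$ is the shell at distance $2^j$.

**Lemma 2.** *For large $M$, every query has an $r$-near neighbor, and classes $0,\dots,k$ cover $B_S(q,c)$. If the task on the query's level-$j$ edge contains an orthogonal pair, then class $j$ is loaded.*

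*Proof.* A point stored at $v_j$ agrees with $q$ in all groups above $j$. In group $j$, the last $\ell$ coordinates differ by 1, and the others differ by the entries of $a_j+b$. Lower groups and tags contribute at most $2^j$. The distance is therefore $2^j$ if $\langle a_j,b\rangle=0$, and $2^{j+1}$ otherwise. In particular, the default point of $v_0$ is at distance 1.

Every other point is stored in the subtree of an off-path child of some $v_j$. The two strings $s$ differ by 2 in some coordinate, so its distance is exactly $2^{j+1}$. As $c<2^{k+1}$, the classes cover $B_S(q,c)$.

For $j\ge1$, it follows that all non-witnesses at distance $2^j$ lie in the subtree of $v_{j-1}$. That subtree holds $N_{j-1}$ points on each of its $j$ levels, and at most $N_{j-1}$ default points. For $j=0$ there is a single non-witness. In either case the shell has at most $KN_{j-1}$ non-witnesses.

An orthogonal pair contributes $\mu_j$ witnesses to the shell, and $\gamma KN_{j-1}\le MN_{j-1}=t_j\mu_j$. ∎

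**Theorem 3.** *Assume SETH. In $\mathcal T$, construction time $n^{1+\sigma}\mathrm{poly}(d)$ and query time $n^\rho\,\mathrm{poly}(d)$ are possible for $c$-DFS only if (1) holds, and for $c$-DFIS only if (2) holds.*

*Proof.* As long as every pool has enough disjoint bundles to fill its level, perform the following round with fresh randomness.

1. Build the point set, and run the first phase of the test for every leaf.
2. For each leaf $q$, mark the level-$j(q)$ edge on its path.
3. For each marked edge, run the second phase for one leaf that marked it.
4. If a witness appears, report its orthogonal pair and stop. Otherwise close the tasks on all marked edges.

When some pool has too few bundles, check its open tasks by brute force and report the result.

*Correctness.* Every reported pair is verified. An orthogonal pair can be missed only if a task containing it is closed. By Lemmas 1 and 2, this has probability $N^{-\omega(1)}$ in each round. The number of rounds is polynomial, as we show next.

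*Number of rounds.* In each round, some level $j$ is chosen by at least a $1/K$ fraction of the leaves. All level-$j$ edges have equally many leaves below them, so at least a $1/K$ fraction of these edges are marked. By (5), the round closes tasks covering at least $HN_k/K$ pairs. The pools cover $KN^2$ pairs in total, so there are $O(N^2/(HN_k))$ rounds.

*Cost of a round.* By (4), the constructions take time $\tilde O(HN_k/M^2)$. Let $e_j$ be the number of level-$j$ edges. The first phase, together with the second phase at level 0, asks

$$\tilde O(e_0t_0)=\tilde O(MHN_k/N_0)$$

queries. By (4), these take time $\tilde O(HN_k/M)$.

Now let $j\ge1$. For DFS we have $e_jt_j=e_j\le e_0$, so the same bound holds. For DFIS we have $e_jt_j=(N_k/N_{j-1})\cdot MN_{j-1}=MN_k$. Each of these queries costs $\tilde O(H/M^2)$, because $\rho\le\sigma'$. A round thus takes time $\tilde O(HN_k/M)$, and all rounds together take $\tilde O(N^2/M)$.

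*Remaining work.* Maintaining a list of open tasks for every block of pool $j$ costs $\tilde O(N^2/\beta_j)\le\tilde O(N^2/M)$ beyond the cost of the rounds. When pool $j$ cannot fill its level, its open tasks consist of fewer than $N_k/N_j$ bundles and fewer than $m_j$ further tasks per block. They cover at most $HN_k+m_jN$ pairs. Since $m_j\le HN_k=N/M$, this is $O(N^2/M)$.

We have solved OV in expected time $\tilde O(N^2/M)$ with $N=M^{z+h+1}$. The constant $z+h+1$ does not depend on the OV dimension, so this contradicts Fact 1. ∎

**Comment.** For $0<\tau\le1$, the function $\mathcal D^\tau$ is a metric with the same shells as $\mathcal D$. Theorems 2 and 3 hold for it with $k=\lfloor\tau^{-1}\log_2c\rfloor$. It is within a factor $2^\tau$ of the ultrametric $\max\{w_i^\tau:x_i\ne y_i\}$, and finite ultrametrics embed isometrically in Euclidean space. So under SETH, for every $\varepsilon>0$, the balanced exponent of DFIS is $\Omega_\varepsilon(1/\log c)$ in metrics within distortion $1+\varepsilon$ of Euclidean ones.

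## 5 Hamming and Euclidean space

An instance of *$\varepsilon$-gap inner product* ($\varepsilon$-GIP) of size $m$ consists of two lists of $m$ unit vectors in $\{\pm1/\sqrt d\}^d$, where $d=\lceil\log^2m\rceil$. We must distinguish instances with a *close* pair, meaning $\langle a,b\rangle\ge\varepsilon$, from instances in which all pairs have $\langle a,b\rangle\le0$.

This is a standard form of approximate closest pair, obtained by the dimension reduction of [12]. Under SETH, its time exponent tends to 2 as $\varepsilon\to0$ [13]. Splitting an instance into blocks also gives hardness for batches of $m^A$ instances, but with $\varepsilon$ depending on $A$. We need a single $\varepsilon$ for all $A$, so we state our result as a reduction.

**Parameters.** Fix $\varepsilon,\eta\in(0,1)$ and $c\ge2$. Put

$$\alpha=\varepsilon/3,\qquad Q_j=(1-\alpha^2)^{k-j},\qquad\theta_j=\arccos(1-Q_j).$$

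Choose $k=O(\varepsilon^{-2}\log c)$ so that $\theta_{-1}\le1/(2c)$. With $K=k+1$ and $g=\lceil8/\eta\rceil$, let

$$m_j=M^{Kg^{j+1}},\qquad s_{-1}=1,\qquad s_j=M^3m_js_{j-1}.$$

**Construction.** Use a tree as in Section 4.2, with branching factors $m_j$. Every level-$j$ node holds a list of $m_j$ unit vectors $b$, and every edge holds a unit vector $a$. Give all nodes and leaves mutually orthogonal subspaces. The vectors of a node, and those of the edges to its children, are placed in that node's subspace.

Along a path with edge vectors $a_k,\dots,a_0$, the query of the leaf and the point representing $b$ at level $j$ are

$$q=\sum_{i=0}^k\alpha\sqrt{Q_i}\,a_i+\sqrt{Q_{-1}}\,e,\qquad p=\sum_{i>j}\alpha\sqrt{Q_i}\,a_i+\sqrt{Q_j}\,b.$$

Here $e$ is a unit vector in the leaf's subspace. The leaf stores one default point, obtained from $q$ by replacing $e$ with a unit vector $e'$ of the same subspace such that $\langle e,e'\rangle=\alpha^2$. Since $\alpha^2Q_i=Q_i-Q_{i-1}$, all these points have unit length.

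Map the points to $\{0,1\}^L$ by $L=\lceil\log^2M\rceil$ random hyperplanes. Each bit differs between two points with probability equal to their angle divided by $\pi$ [7]. Let

$$\Delta(p,q)=1-\langle p,q\rangle,\qquad R_j=\left\lfloor\frac{L(\theta_{j-1}+\theta_j)}{2\pi}\right\rfloor.$$

By Hoeffding's inequality, with probability $1-M^{-\omega(1)}$, all pairs and all $-2\le j\le k$ satisfy

$$\Delta\le Q_{j-1}\ \Rightarrow\ \mathrm{Ham}\le R_j,\qquad\Delta\ge Q_j\ \Rightarrow\ \mathrm{Ham}>R_j.\tag{6}$$

Finally, append coordinates on which all queries are zero. For every offset $o\in\{0,\dots,L\}$, each non-default level-$j$ point gets $Ms_{j-1}$ copies that have $o$ additional ones. Every data point also gets a distinct tag with exactly $\ell=O(\log M)$ ones. By induction, a level-$j$ subtree holds at most $s_j$ points when $M$ is large.

**Query.** Set $r=R_{-1}+\ell$. Write $v_j$ for the ancestors of a leaf, with $v_{-1}$ the leaf itself. A witness is a point stored at some $v_j$, $j\ge0$, with $\langle a_j,b\rangle>0$. Class 0 consists of the shells at distance at most $r$. For $j\ge1$, class $j$ consists of the shells at distances in $(R_{j-2}+\ell,\,R_{j-1}+\ell]$. All $t_j$ equal 1.

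**Lemma 3.** *Suppose that (6) holds and $M$ is large. Every query has an $r$-near neighbor, and the classes cover $B_S(q,cr)$. If $a_j$ has a close partner in the list of $v_j$, then class $j$ is loaded.*

*Proof.* Orthogonality of the subspaces gives three facts.

- The leaf's default point has $\Delta=Q_{-2}$.
- A point at $v_i$, for $i\ge0$, has $\Delta=Q_i(1-\alpha\langle a_i,b\rangle)$.
- A point in the subtree of an off-path child of $v_i$ has $\Delta\ge Q_i(1-\alpha^2)=Q_{i-1}$.

By (6), the default point is $r$-near. Since $\theta_{k-2}>1$, we have $cr\le L/(2\pi)+c\ell\le R_{k-1}$, so the classes cover the ball.

Every non-witness outside the subtree of $v_{j-1}$ has $\Delta\ge Q_{j-1}$, and so lies beyond class $j$. Each shell of class $j$ therefore contains at most $s_{j-1}$ non-witnesses. Moreover, all non-witnesses have $\Delta\ge Q_{-2}$, so shells at distance at most $R_{-2}+\ell$ contain none.

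A close partner of $a_j$ has $\Delta\le Q_j(1-3\alpha^2)\le Q_{j-3}$. Its Hamming distance before padding is thus at most $R_{j-2}$. The offsets place $Ms_{j-1}$ of its copies at every integer distance in $(R_{j-2}+\ell,\,R_{j-1}+\ell]$. As $\gamma\le M$, the class is loaded. ∎

**Theorem 4.** *For all $\varepsilon,\eta\in(0,1)$ there is a constant $\kappa$ such that the following holds for every $c\ge2$. Suppose that $c$-DFS in Hamming or Euclidean space can be solved with construction time $n^{1+\rho}\mathrm{poly}(d)$ and query time $n^\rho\,\mathrm{poly}(d)$, where $\rho=c^{-\kappa}$. Then there is a constant $A$ such that, for infinitely many $m$, a randomized algorithm with $\mathrm{poly}(m)$ bits of advice solves any $m^A$ instances of $\varepsilon$-GIP of size $m$, with high probability, in expected time $O(m^{A+1+\eta})$.*

*Proof.* On binary vectors, a Euclidean sampler with factor $c$ is a Hamming sampler with factor $c^2$. It thus suffices to treat Hamming space and double $\kappa$. Since $k=O(\varepsilon^{-2}\log c)$, we can choose $\kappa$, independently of $c$, so that $\rho\le g^{-K}$.

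*One round.* Given vectors for all nodes and edges, build the point set and run both phases of the test for each leaf. If a witness stored at $v_i$ appears, mark the level-$i$ edge of the leaf's path *positive*. Otherwise mark its level-$j(q)$ edge *negative*.

A positive mark exhibits a pair with positive inner product. By Lemmas 1 and 3, with probability $1-M^{-\omega(1)}$ no negatively marked vector has a close partner. Say that a level *wins* if at least a $1/K$ fraction of its edges are marked. Every leaf marks an edge on its path, so some level always wins.

Let $e_j=\prod_{i\ge j}m_i$ be the number of level-$j$ edges. We have $M^{3K}=m_0^{3/g}$ and $\prod_{i<j}m_i\le m_j^{2/g}$. Hence $s_k\le e_jm_j^{5/g}$ for every $j$. In particular $s_k\le m_k^2$, so $s_k^\rho\le m_0^{2/g}$. There are at most $s_k$ points and at most $s_k$ leaves. A round therefore takes expected time

$$\tilde O(s_k^{1+\rho})\le\tilde O(e_jm_j^{7/g})\qquad\text{for every }j.\tag{7}$$

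*Choosing a level.* Let $X_j$ denote the vectors placed at level $j$, and let $p_j(X_0,\dots,X_k)$ be the probability that level $j$ wins. Consider the finite zero-sum game in which one player chooses $X_j$ to minimize $p_j$, and the other chooses all remaining inputs. Let $V_j$ be its value.

Draw each $X_j$ independently from an optimal minimizing strategy. Then $1\le\sum_j\mathrm E[p_j]\le\sum_jV_j$, so $V_j\ge1/K$ for some $j$. By the minimax theorem, some distribution on the remaining inputs makes level $j$ win with probability at least $1/K$ for every $X_j$.

There are $2^{\mathrm{poly}(M)}$ choices of $X_j$. By Hoeffding's inequality and a union bound, the uniform distribution on some list of $\mathrm{poly}(M)$ samples still achieves probability $1/(2K)$ for all of them. This list is the advice.

One value of $j$ occurs for infinitely many $M$. Fix it and put $m=m_j$. The number of level-$j$ nodes is $m^A$, where $A=\sum_{i=1}^{k-j}g^i$.

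*Solving a batch.* Each vector of an instance's first list is a task. A negative mark closes its task. A positive mark closes the whole instance with answer yes. An instance whose tasks are all closed negatively receives answer no.

In each round, spread the open instances as evenly as possible over all level-$j$ nodes, with repetition. At each node, spread the instance's open tasks as evenly as possible over the edges. Fill the other levels from a random entry of the advice.

If level $j$ wins, then at least a $1/(2K)$ fraction of its nodes have at least a $1/(2K)$ fraction of their edges marked. Even spreading gives each item at most twice its average share. So at least a $1/(4K)$ fraction of the open instances lose at least a $1/(4K)$ fraction of their open tasks. The potential

$$\sum_{\text{open instances}}\bigl(1+\ln(\text{number of open tasks})\bigr)$$

then shrinks by a factor $1-\Omega(1/\log m)$. It starts at $\mathrm{poly}(m)$ and is at least 1 while any instance is open. An expected $O(\log^2m)$ rounds therefore suffice. Since $e_j=m^{A+1}$ and $7/g<\eta$, the time bound follows from (7). ∎

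Suppose that for one fixed pair $\varepsilon,\eta$ no such batch algorithm exists for any $A$. Then Theorem 4 rules out the exponent $c^{-\kappa}$ in Hamming and Euclidean space for every $c\ge2$, even without independence.

## 6 Conclusion

Under SETH, the unequal treatment of equidistant points observed in [5] cannot be repaired at the cost of LSH. This holds for every constant approximation factor, and even in a space where hashing makes no errors. In that space we determined the optimal trade-offs with and without independence.

The main open question is whether the Hamming and Euclidean bound follows from SETH alone. A direct-sum theorem for approximate closest pair with a fixed gap would be the main step. It also remains open whether independence changes the optimal exponent for unrestricted algorithms in those spaces.
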